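# On the assignability of hyperbolic observer forms by in-domain coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two counter-propagating transport equations with an observable boundary ODE give rise to a hyperbolic observer canonical form (HOCF). This paper asks which forms occur when the ODE, the speeds and two nonzero reflection coefficients are prescribed, and only the continuous in-domain couplings are free. The reflections fix one coefficient of the form. With complex couplings, all others can be assigned exactly if and only if the ODE is controllable. With real couplings, the Cauchy index of a controllable ODE forces a minimal number of real eigenvalues. Nevertheless, real couplings assign the free coefficients arbitrarily if the ODE is a ladder with positive inertias. For every controllable ODE, they also bring the spectral abscissa arbitrarily close to the bound set by the reflections.

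## I. Introduction

An observer canonical form collects the coefficients of a system in the places where output injection can change them. For hyperbolic systems, such forms go back to [2], [3]. They underlie eigenvalue assignment [4] and are closely related to backstepping [5]. Recently, Mayer and Woittennek [1] derived the HOCF of a 2×2 system with spatially varying in-domain coupling and a boundary ODE of order $n$.

Their construction maps two coupling functions to one function and $n$ numbers. It is natural to ask for the range of this map. Does the observer form reveal anything about the boundary ODE beyond its order? Equivalently, can a static feedback that acts pointwise in space assign the whole spectrum, including the modes of an ODE whose state it does not use?

The closest earlier results belong to inverse spectral theory. Self-adjoint first-order systems are treated in [6]. Complex Dirac potentials with a prescribed characteristic function are constructed in [7] for static boundary conditions. For Sturm–Liouville problems with polynomial or rational boundary conditions [8], [9], the boundary condition is recovered together with the potential. Here it is prescribed independently of the spectrum. This imposes $2n$ moment constraints on the spectral data, and no self-adjointness is available to keep the couplings free of singularities. To the best of my knowledge, this problem has not been considered before.

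The transformations used below are known. They are double commutation and Darboux transformations [10], [11], whose action on rational boundary conditions is exploited in [9]. The role of the Cauchy index as the topological invariant of real transfer functions is due to Brockett [12]. The contribution lies in choosing these transformations so that they reach a prescribed ODE and remain regular on the entire domain. No smallness assumption or minimal transport time is needed.

Section II fixes the notation and Section III states the results. Section IV provides the transformations, which are applied in Section V. Examples and conclusions follow in Sections VI and VII.

## II. Preliminaries & Notation

Fix a real number $q_0\ne0$. A *pair of order $n$* consists of a monic polynomial $f$ of degree $n$ and a polynomial $g=q_0f+r$ with $\deg r<n$. Its Bezoutian is
$$B(s,s')=\frac{f(s)g(s')-g(s)f(s')}{s-s'}=\sum_{i,j=0}^{n-1}B_{ij}s^is'^j .$$
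The matrix $\mathbf B=(B_{ij})$ is invertible if and only if $f$ and $g$ are coprime [13]. If $g/f=q_0+\sum_{j\ge1}h_js^{-j}$, then
$$B(s,s')=f(s)f(s')\sum_{i,j\ge1}h_{i+j-1}s^{-i}s'^{-j}.\tag{1}$$
Hence the trailing principal minor of $\mathbf B$ of size $\ell$ is $B_\ell=\det(h_{i+j-1})_{i,j=1}^{\ell}$.

For a coprime pair, let $L(p)$ be the sum of the residues of $p/(fg)$ at the zeros of $f$. The residue theorem gives
$$L\big(B(\bullet,s)\,p\big)=p(s),\qquad L(fp)=0\qquad(\deg p<n).\tag{2}$$
The numbers $m_j=L(s^j)$, $0\le j<2n$, are the *moments* of the pair. They determine it: by (2), $\mathbf B$ is the inverse of $\mathbf H=(m_{i+j})_{i,j<n}$ and $f$ is the monic orthogonal polynomial, while $r(s')$ is the coefficient of $s^{n-1}$ in $B$. Moreover, if some linear functional satisfies (2) for a given pair, then the pair is coprime and that functional yields its moments.

The *Cauchy index* of a real rational function is the number of its jumps from $-\infty$ to $+\infty$ along the real axis minus the number of opposite jumps.

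For distinct *nodes* $s_1,\dots,s_d$, write $\Omega(s)=\prod_k(s-s_k)$ and $V=(s_k^j)_{k,\,0\le j<d}$. Finally, $U_\tau=(-\tau/2,\tau/2)$,
$$D=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad P=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad E=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\quad G_{ij}=\frac{(-1)^j}{i!\,j!}\int_{U_1}x^{i+j}\,dx .$$
Up to column signs, $(G_{ij})_{i,j\ge0}$ is a Gram matrix. Its leading minor of size $\ell$ therefore has the sign $(-1)^{\ell(\ell-1)/2}$.

## III. General aspects

### A. System class

The plant is the autonomous system of [1] on $z\in[0,1]$:
$$\begin{aligned}
\partial_zx^--\sigma^-\partial_tx^-&=\mu^-x^+,&\qquad \partial_zx^++\sigma^+\partial_tx^+&=\mu^+x^-,\\
\dot\xi&=F\xi+b\,x^-(0,t),& x^+(0,t)&=c^\intercal\xi+q_0x^-(0,t),\\
x^-(1,t)&=q_1x^+(1,t),& y(t)&=x^+(1,t).
\end{aligned}\tag{3}$$
The positive continuous functions $\sigma^\pm$, the real observable ODE of order $n\ge1$ and the real numbers $q_0,q_1$ are given. **Throughout, $q:=q_0q_1\neq0$.** The *couplings* $\mu^\pm$ are continuous and may be real or complex.

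Let $f(s)=\det(sI-F)$ and $g/f=q_0+c^\intercal(sI-F)^{-1}b$. This pair is coprime if and only if the ODE is controllable. Introduce
$$\tau=\int_0^z(\sigma^-+\sigma^+)\,d\zeta\in[0,T],\qquad \kappa^\pm(\tau)=\frac{\mu^\pm(z)}{\sigma^-(z)+\sigma^+(z)} .$$
After removing a scalar exponential factor, the ansatz $x\sim e^{st}$ leads to
$$\partial_\tau\varphi=\big(\tfrac s2D+A\big)\varphi,\qquad A=\begin{pmatrix}0&\kappa^-\\ \kappa^+&0\end{pmatrix},\qquad\varphi(0,s)=\begin{pmatrix}f(s)\\g(s)\end{pmatrix}.\tag{4}$$
The eigenvalues of (3) are the zeros of the characteristic function
$$\chi(s)=e^{Ts/2}\,(1,\,-q_1)\,\varphi(T,s).\tag{5}$$

### B. Observer form

The function $\chi$ is the symbol of the neutral equation for $y$ obtained in [1, Sec. IV-D]. It can be written uniquely as
$$\chi(s)=s^n\Big(e^{Ts}-q+\int_0^Ta_n(\tau)e^{\tau s}d\tau\Big)+\sum_{i=0}^{n-1}a_is^i\tag{6}$$
with continuous $a_n$ (see Lemma 1). The associated HOCF is
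$$\begin{gathered}\dot\eta_1=-a_0y,\qquad\dot\eta_i=\eta_{i-1}-a_{i-1}y\quad(2\le i\le n),\\
\partial_t\eta_{n+1}=-\partial_\tau\eta_{n+1}-a_ny,\qquad\eta_{n+1}(0,t)=\eta_n+qy,\qquad y=\eta_{n+1}(T,t).\end{gathered}$$
Any function (6) with continuous $a_n$ is called *admissible* and is identified with its HOCF. It is *attained* if it equals (5) for some couplings.

### C. Main results

**Theorem 1.** Every admissible $\chi$, real or complex, is attained with complex couplings if and only if the ODE is controllable.

For real couplings this statement is false. Put
$$\nu(\iota)=\big|\iota+\tfrac12(\operatorname{sgn}q_0+\operatorname{sgn}q_1)\big| .$$

**Theorem 2.**

(a) Let the ODE be controllable and let $\iota$ be the Cauchy index of $g/f$. For all real couplings, $\chi$ changes sign at least $\nu(\iota)$ times on $\mathbb R$.

(b) Let $|\iota|\le n$ and $\iota\equiv n \pmod 2$. Every real admissible $\chi$ with at least $\nu(\iota)$ sign changes is attained with real couplings for some controllable and observable ODE of order $n$ and index $\iota$.

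The ODE is called a *ladder* if
$$(-1)^{\ell(\ell+1)/2}\,q_0^\ell\,B_\ell>0\tag{7}$$
for $\ell=1,\dots,n$. Here $B_\ell=\det(c^\intercal F^{i+j}b)_{i,j=0}^{\ell-1}$, so this is an open condition that implies controllability. It holds whenever $F$ is tridiagonal with $F_{i,i+1}F_{i+1,i}<0$, the vectors $b,c$ are multiples of the first unit vector, and $q_0c^\intercal b<0$. This covers chains with positive inertias and stiffnesses. The diagonal of $F$ is unrestricted, so the chain may be unstable.

**Theorem 3.** If the ODE is a ladder, every real admissible $\chi$ is attained with real couplings.

**Theorem 4.** Let the ODE be controllable and $\gamma>\gamma_0:=T^{-1}\ln|q|$. There are real couplings for which all eigenvalues of (3) satisfy $\operatorname{Re}s<\gamma$. No couplings achieve this for $\gamma<\gamma_0$.

## IV. Transformations of the plant

### A. Parametrization and asymptotics

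The Bezoutian is continued into the domain by
$$K_\tau(s,s')=\frac{\varphi(\tau,s)^\intercal E\varphi(\tau,s')}{s-s'}=B(s,s')+\frac12\int_0^\tau\varphi(t,s)^\intercal P\varphi(t,s')\,dt .\tag{8}$$
The second equality follows from (4). For given nodes, let $\mathbf K_\tau=(K_\tau(s_k,s_l))_{k,l}$.

Let $\mathcal H_\tau=\mathbb C^n\oplus L^2(U_\tau)$ carry the standard *bilinear* pairing $\langle\cdot,\cdot\rangle$. Put $e(s)=\big((s^i)_{i<n},\,s^ne^{xs}\big)\in\mathcal H_\tau$, and let $J$ be the reflection $x\mapsto-x$ on $L^2(U_\tau)$.

**Lemma 1.**

(a) The function (5) is admissible.

(b) As $|s|\to\infty$ in a vertical strip or on the real axis, uniformly in $\tau$,
$$s^{-n}\varphi(\tau,s)=(e^{\tau s/2},\,q_0e^{-\tau s/2})^\intercal+o\big(e^{\tau|\operatorname{Re}s|/2}\big).$$
On the real axis this is also uniform for bounded couplings and bounded pairs.

(c) $K_\tau(s,s')=\langle e(s),\mathcal K_\tau e(s')\rangle$ with $\mathcal K_\tau=\mathbf B\oplus q_0J+O(\sqrt\tau)$ in operator norm.

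*Proof.* The fundamental matrix of (4) is $e^{\tau sD/2}+\int_{U_\tau}N(\tau,x)e^{xs}dx$, where $N$ is continuous and bounded in terms of $\sup|\kappa^\pm|$ (cf. [1, Sec. IV-C]). This gives (b), by the Riemann–Lebesgue lemma in strips and a direct estimate on the real axis. For $j<n$, Taylor's formula reads
$$s^je^{xs}=s^n\int_0^x\frac{(x-t)^{n-j-1}}{(n-j-1)!}e^{ts}dt+\text{a polynomial of degree}<n .\tag{9}$$
Applied to (5), it gives (a).

Applied to $\varphi$, it gives $\varphi(t,s)=(\mathcal Ue(s))(t)$, where
$$\mathcal U(\xi,\psi)(t)=\begin{pmatrix}\psi(t/2)\\q_0\psi(-t/2)\end{pmatrix}+\int_{U_t}N_1(t,x)\psi(x)\,dx+N_2(t)\xi$$
with bounded $N_1,N_2$. The last two terms have norm $O(\sqrt\tau)$ as operators into $L^2(0,\tau)$. Substitution into (8) proves (c). ∎

By Rouché's theorem, an admissible $\chi$ has a zero within $o(1)$ of each large zero of $e^{Ts}-q$. This proves the last sentence of Theorem 4.

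It also allows zeros $s_k=\mathrm ik\omega+O(1)$ to be chosen for large $\omega$, with $k$ in a fixed finite set of nonzero integers. These are called *nodes of scale $\omega$*. For real $\chi$, they are chosen with $s_{-k}=\bar s_k$. From (8) and Lemma 1(b),
$$\frac{\omega K_\tau(s_k,s_l)}{(s_ks_l)^n}=q_0\int_{U_{\omega\tau}}e^{\mathrm i(k-l)x}dx+o(1+\omega\tau),\qquad\omega\to\infty,\tag{10}$$
uniformly in $\tau\in[0,T]$. The matrix of integrals equals $\omega\tau I+O(1)$. Hence, for fixed $\tau_0>0$ and large $\omega$, $\mathbf K_\tau$ is invertible on $[\tau_0,T]$.

### B. One-sided coupling

**Lemma 2.** Let $\chi$ be admissible and $f$ monic of degree $n$. Define the pair $(f,g)$ by $g\equiv-\chi/q_1\bmod f$. For this pair, $\chi$ is attained with $\kappa^-=0$. The coupling is real if $\chi$ and $f$ are real.

*Proof.* For $\kappa^-=0$, (5) becomes $fe^{Ts}-q_1g-q_1f\hat\kappa^+$, where $\hat k(s)=\int_0^Tk(t)e^{ts}dt$. By (9),
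$$\chi+q_1g-fe^{Ts}=p+s^n\hat k$$
with $\deg p<n$ and continuous $k$. This function is divisible by $f$. Its quotient by a factor $s-\lambda$ is
$$s^{n-1}(\hat k+\lambda\hat k_1)+\frac{p+\lambda\hat k(\lambda)s^{n-1}}{s-\lambda},\qquad k_1(t)=\int_t^Te^{\lambda(x-t)}k(x)\,dx .$$
This has the same form with $n-1$ in place of $n$. After $n$ divisions, a continuous $\kappa^+$ is obtained. ∎

### C. Changing the boundary ODE

For distinct nodes and a diagonal matrix $W$ of weights $w_k$, let $\Phi=(\varphi(\tau,s_1),\dots,\varphi(\tau,s_d))$ and $\mathbf k(s)=(K_\tau(s_k,s))_k$. Define
$$\tilde\varphi=\varphi-\Phi\Gamma\mathbf k,\qquad\text{where}\quad\Gamma=W(I+\mathbf K_\tau W)^{-1}\quad\text{or}\quad\Gamma=\mathbf K_\tau^{-1}.$$

**Lemma 3.** Let $(f,g)$ be coprime and let $\Gamma$ exist on $[0,\tau']$. There, $\tilde\varphi$ solves the differential equation in (4) with new continuous couplings, and $\tilde K_\tau(s,s')=K_\tau(s,s')-\mathbf k(s)^\intercal\Gamma\mathbf k(s')$.

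(a) For the first choice of $\Gamma$, $\tilde\varphi(0,\bullet)$ is a coprime pair of order $n$ with moments $m_j+\sum_kw_ks_k^j$.

(b) For the second choice and $d<n$, $\tilde\varphi(0,\bullet)/\Omega$ is a coprime pair of order $n-d$ with moments $L(\Omega^2s^j)$.

(c) If $\tau'=T$ and the nodes are zeros of $\chi$, the new characteristic function is $\chi$ in case (a) and $\chi/\Omega$ in case (b).

A real plant remains real if nodes and weights are symmetric under conjugation.

*Proof.* Let $Z=\operatorname{diag}(s_k)$. The matrix $\Gamma$ is symmetric, and (8) gives
$$(Z-s)\mathbf k=\Phi^\intercal E\varphi,\qquad Z\Gamma-\Gamma Z=-\Gamma\Phi^\intercal E\Phi\Gamma,\qquad\partial_\tau\Gamma=-\tfrac12\Gamma\Phi^\intercal P\Phi\Gamma .$$
The first two identities yield the formula for $\tilde K_\tau$. With $X=\Phi\Gamma\Phi^\intercal$, they also give $\Phi Z\Gamma\mathbf k=s\Phi\Gamma\mathbf k+XE\tilde\varphi$. Since $\partial_\tau\Phi=\frac12D\Phi Z+A\Phi$ and $\partial_\tau\mathbf k=\frac12\Phi^\intercal P\varphi$, it follows that
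$$\partial_\tau\tilde\varphi=\big(\tfrac s2D+A-\tfrac12(DXE+XP)\big)\tilde\varphi .$$
The diagonal of $DXE+XP$ vanishes, and
$$\tilde\kappa^-=\kappa^--X_{11},\qquad\tilde\kappa^+=\kappa^+-X_{22}.\tag{11}$$

At $\tau=0$, the entries of $\mathbf k$ have degree less than $n$, so $\tilde\varphi(0,\bullet)$ is a pair. In case (a), the identity $\Gamma=W-W\mathbf K_0\Gamma$ shows that $p\mapsto L(p)+\sum w_kp(s_k)$ satisfies (2) for this pair. In case (b), $\tilde\varphi$ vanishes at the nodes, and $p\mapsto L(\Omega^2p)$ satisfies (2) for $\tilde\varphi(0,\bullet)/\Omega$.

Finally, (c) holds because $(1,-q_1)\Phi=0$ at $\tau=T$. ∎

At $\tau=0$ one has
$$\det(I+\mathbf K_0W)=\det\Big(m_{i+j}+\sum_kw_ks_k^{i+j}\Big)_{i,j<n}\Big/\det\mathbf H .\tag{12}$$
Weights that lead to the moments of a coprime pair are thus always regular near $\tau=0$. The difficulty is regularity on all of $[0,T]$.

## V. Assignment of the observer form

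### A. Complex couplings: proof of Theorem 1

A common zero of $f$ and $g$ is a zero of every attained $\chi$. Hence controllability is necessary.

Conversely, let $\chi$ be admissible. Lemma 2, applied to a polynomial having no zero in common with $\chi$, attains $\chi$ for an auxiliary coprime pair. Call weights on zeros of $\chi$ *feasible* if they turn the auxiliary moments into the prescribed ones. Put $\Delta(\tau,w)=\det(I+\mathbf K_\tau W)$.

Any set $S_0$ of $2n$ zeros carries feasible weights $w^0$. By (12), $\Delta(\tau,w^0)\ne0$ on some interval $[0,\tau_0]$.

By (10), there is a set $S_1$ of $2n+1$ zeros for which $\mathbf K_\tau$ is invertible on $[\tau_0,T]$. Feasible weights on $S_1$ remain feasible when $\Lambda/\Omega'(s_k)$ is added, because $\sum_k s_k^j/\Omega'(s_k)=0$ for $j<2n$. Along this line, $\Delta$ is a polynomial in $\Lambda$ whose leading coefficient is nonzero for $\tau\geq\tau_0$.

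Let $\mathcal W$ be the complex affine space of feasible weights on $S_0\cup S_1$. For every $\tau$, the polynomial $\Delta(\tau,\bullet)$ is therefore not identically zero on $\mathcal W$. Each zero of $\Delta$ lies in one of the finitely many sets
$$\{\partial_w^\beta\Delta=0,\ \nabla_w\partial_w^\beta\Delta\ne0\}.$$
These are $C^1$ submanifolds of real codimension two in $[0,T]\times\mathcal W$. Their projections to $\mathcal W$ have measure zero. Thus Lemma 3 applies on $[0,T]$ for almost every $w\in\mathcal W$. ∎

### B. The index obstruction: proof of Theorem 2

(a) For real $s$, the vector $\varphi(T,s)\in\mathbb R^2$ is nonzero. Let $\theta(s)$ be a continuous polar angle. By Lemma 1(b), the limiting directions as $s\to\pm\infty$ are independent of the couplings, and they are approached uniformly along the homotopy $t\kappa^\pm$, $t\in[0,1]$. The total change of $\theta$ is therefore that of the uncoupled plant.

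For the uncoupled plant, $\tan\theta=e^{-Ts}g/f$. Up to a common multiple of $\pi$, this gives
$$\theta(-\infty)=\tfrac\pi2\operatorname{sgn}q_0,\qquad\theta(+\infty)=-\iota\pi .$$
The function $\chi$ has the sign of $\cos\theta-q_1\sin\theta$. Exactly $\nu(\iota)$ of the zeros $\arctan(1/q_1)+\pi\mathbb Z$ of this expression lie between the two limits. Hence $\chi$ changes sign at least $\nu(\iota)$ times.

(b) Note that $\chi>0$ near $+\infty$. Also $\nu(\iota)\ge|\iota|-1$, and $\nu(\iota)\ge|\iota|$ if $\iota q_1>0$. So there are $|\iota|$ real points at which $\chi$ alternates in sign, with the sign $-\operatorname{sgn}(\iota q_1)$ at the largest one.

Take these points as simple zeros of $f$, and complete them by nonreal conjugate pairs at which $\chi\ne0$. The pair from Lemma 2 is coprime. Every real pole of $g/f$ has a residue of sign $\operatorname{sgn}\iota$, so the Cauchy index is $\iota$. ∎

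### C. Ladders: proof of Theorem 3

Over the reals, singularities cannot be avoided by a generic choice of weights. They are removed instead by making the last moment very large. That moment is restored afterwards.

For real $\lambda$, the substitution $\varphi\mapsto e^{-\lambda\tau D/2}\varphi(\tau,s+\lambda)$ preserves the problem and condition (7). It replaces $q_1$ by $e^{-\lambda T}q_1$ and $\chi$ by $e^{-\lambda T}\chi(s+\lambda)$. Since $\chi(s)\sim-qs^n$ as $s\to-\infty$, it may be assumed for odd $n$ that $q\chi(0)>0$. Put $\epsilon=(-1)^n\operatorname{sgn}q_0$.

*Step 1: an auxiliary plant.* Let $f_a$ have the distinct zeros $\pm\mathrm i\omega_j$, $j\le\lfloor n/2\rfloor$, and the zero $0$ if $n$ is odd. Take $g_a$ and the coupling from Lemma 2. For large increasing $\omega_j$,
$$(f_a'g_a)(\mathrm i\omega_j)=\mathrm i\rho_j\big(e^{\mathrm iT\omega_j}-q+o(1)\big),$$
where $\rho_j$ is real and its sign depends only on $j$. Choosing $\sin T\omega_j=\pm1$ appropriately gives
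$$\epsilon\operatorname{Re}(f_a'g_a)(\lambda)>0\quad\text{at every zero }\lambda\text{ of }f_a .\tag{13}$$
At $\lambda=0$, this is the condition $q\chi(0)>0$. In particular, the auxiliary pair is coprime.

*Step 2: for $2n$ nodes of large scale $\omega$, the auxiliary $\mathbf K_\tau$ is invertible on $(0,T]$.* Define
$$\mathcal J(\xi,\psi)=\big(((-1)^i\xi_i)_i,\,(-1)^nJ\psi\big),\qquad \mathfrak a(X,X')=\epsilon\langle\mathcal J\overline{X'},\mathcal K_\tau X\rangle ,$$
so that $\mathcal Je(s)=e(-s)$.

Let $l_\lambda$ be the Lagrange polynomials for the zeros of $f_a$. The auxiliary Bezoutian is $\sum_\lambda(f_a'g_a)(\lambda)\,l_\lambda(s)l_\lambda(s')$. As these zeros are imaginary, $l_\lambda(-\bar s)=\overline{l_\lambda(s)}$. Identify polynomials with their coefficient vectors. For $X=(\xi,\psi)$, Lemma 1(c) then gives
$$\mathfrak a(X,X)=\epsilon\sum_\lambda(f_a'g_a)(\lambda)\,|\langle l_\lambda,\xi\rangle|^2+|q_0|\,\|\psi\|^2+O(\sqrt\tau)\|X\|^2 .$$
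By (13), $\mathfrak a$ is bounded and coercive, uniformly for small $\tau$.

Suppose that $\mathbf K_\tau\zeta=0$ with $\zeta\ne0$ and $\tau>0$. Then $X=\sum\zeta_ke(s_k)$ is nonzero. Moreover, $\mathfrak a(X,\bullet)$ vanishes on $\mathcal E=\operatorname{span}\{e(s_k')\}$, where $s_k'=-\bar s_k$. It is claimed that
$$\operatorname{dist}(X,\mathcal E)\le C(\tau+\omega^{-1})\|X\|\tag{14}$$
with $C$ independent of $\tau$ and $\omega$.

To see this, let $Y=(p,\psi)$ annihilate $\mathcal E$. The function $R(s)=\langle Y,e(s)\rangle=p(s)+s^n\hat\psi(s)$, with $\hat\psi(s)=\int_{U_\tau}\psi e^{xs}dx$, vanishes at each $\lambda=s_l'$. Write
$$\frac{R(s)}{s-\lambda}=s^n\frac{\hat\psi(s)-\hat\psi(\lambda)}{s-\lambda}+\frac{p(s)+s^n\hat\psi(\lambda)}{s-\lambda}.$$
The first quotient is the transform of a function on $U_\tau$ of norm at most $C\tau\|\psi\|$, because $\operatorname{Re}\lambda$ is bounded. The second is the polynomial with coefficients $-\sum_{i\le j}p_i\lambda^{i-j-1}$, $j<n$. Thus $R/(s-s_l')=\langle Y_l,e(s)\rangle$ with $\|Y_l\|\le C(\tau+\omega^{-1})\|Y\|$.

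Next,
$$\prod_k\frac{s-s_k}{s-s_k'}=1+\sum_l\frac{\delta_l}{s-s_l'},\qquad\delta_l=O(1).$$
The product of this function with $R$ vanishes at every $s_k$. Therefore $\langle Y,X\rangle=-\sum_l\delta_l\langle Y_l,X\rangle$, and (14) follows by duality.

For $\tau\le\tau_0$ with $\tau_0$ small and $\omega$ large, (14) contradicts coercivity. On $[\tau_0,T]$, invertibility follows from (10). The nodes are now fixed.

*Step 3: a large last moment.* Let $W_1$ contain the unique weights that turn the auxiliary moments into the prescribed ones. Let $W_0=\operatorname{diag}(1/\Omega'(s_k))$. Both are symmetric under conjugation. The real matrix $\mathbf Y=V^\intercal W_0V$ satisfies
$$Y_{ij}=0\quad(i+j<2n-1),\qquad Y_{ij}=1\quad(i+j=2n-1).$$
Hence $W_1+\Lambda W_0$ produces the prescribed moments, except that $m_{2n-1}$ is increased by $\Lambda$.

By (12), Lemma 3 applies to $W_1$ near $\tau=0$. It gives a real solution starting from the prescribed pair. Write its kernel matrix as $\tilde{\mathbf K}_\tau=V\mathbf CV^\intercal$. Then
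$$\det\big(I+\mathbf K_\tau(W_1+\Lambda W_0)\big)=\det(I+\mathbf K_\tau W_1)\det(I+\Lambda\mathbf C\mathbf Y).\tag{15}$$

Modulo $\Omega$, one has $s^ne^{xs}\equiv\sum_{j<n}s^{n+j}x^j/j!+O(|x|^n)$. With $\alpha_i=\max(i-n+\frac12,0)$, Lemma 1(c) therefore yields
$$C_{ij}=\tau^{\alpha_i+\alpha_j}\big(C^0_{ij}+o(1)\big),\qquad\mathbf C^0=\mathbf B\oplus q_0(G_{ij})_{i,j<n},$$
as $\tau\to0$. Here $\mathbf B$ belongs to the prescribed pair.

The coefficient of $\Lambda^k$ in the last determinant of (15) is
$$\Delta_k=\sum_{|I|=|I'|=k}\det\mathbf C_{I'I}\,\det\mathbf Y_{II'} .$$
A term is nonzero only if $I$ and $I'$ can be matched so that $i+i'\ge2n-1$. For matched indices, $\alpha_i+\alpha_{i'}$ is at least $|i-n+\frac12|$ and at least $|i'-n+\frac12|$.

For $k=2\ell$, the exponent of $\tau$ is thus at least $\ell^2$. Equality holds only for $I=I'=\{n-\ell,\dots,n+\ell-1\}$, where $\det\mathbf Y_{II}=(-1)^\ell$. Consequently,
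$$\Delta_{2\ell}=\tau^{\ell^2}\big(d_\ell+o(1)\big),\qquad d_\ell=(-1)^\ell q_0^\ell B_\ell\det(G_{ij})_{i,j<\ell}.$$
Condition (7) says precisely that $d_\ell>0$.

For $k=2\ell+1$, the exponent is at least $\ell^2+\ell+\frac12$. If $\det\mathbf C^0_{I'I}\ne0$, then $I$ and $I'$ contain equally many indices $\ge n$, so the exponent is an integer. In either case the term is $o(\tau^{\ell^2+\ell+1/2})$. Hence
$$\Delta_{2\ell+1}=o\big(\sqrt{\Delta_{2\ell}\Delta_{2\ell+2}}\,\big).$$

By the inequality of arithmetic and geometric means, the even terms dominate the odd ones for all real $\Lambda$. So (15) is nonzero on an interval $[0,\tau_1]$ that does not depend on $\Lambda$.

On $[\tau_1,T]$, the left side of (15) is a polynomial in $\Lambda$ with leading coefficient $\det\mathbf K_\tau\det W_0$. By Step 2, it does not vanish for large $\Lambda$. Fix such a $\Lambda$ and apply Lemma 3. The result is a real plant with characteristic function $\chi$, in which only $m_{2n-1}$ is wrong.

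*Step 4: restoring the last moment.* For this plant, take $2n$ new nodes of scale $\omega\to\infty$ and the weights $w_k=-\Lambda/\Omega'(s_k)$. Then $\omega/(w_ks_k^{2n})\to\mathrm i\delta_k$ with real $\delta_k\ne0$. By (10), the matrix $W^{-1}+\mathbf K_\tau$ becomes, after the diagonal scaling used there,
$$\mathrm i\operatorname{diag}(\delta_k)+q_0\Big(\int_{U_\vartheta}e^{\mathrm i(k-l)x}dx\Big)_{k,l}+o(1+\vartheta),\qquad\vartheta=\omega\tau .$$
The main term is invertible at $\vartheta=0$. It has a definite Hermitian part for $\vartheta>0$, and it equals $q_0\vartheta I+O(1)$. Its inverse is therefore bounded by $C/(1+\vartheta)$. For large $\omega$, Lemma 3 applies on $[0,T]$ and yields the prescribed pair. ∎

### D. The spectral abscissa: proof of Theorem 4

The ODE is first extended by a stabilizing ladder. This ladder is then converted into in-domain coupling.

*Step 1: a stabilizing extension.* Put $f_{-1}=r$, $f_0=f$ and
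$$f_{j+1}=(s-\lambda_j)f_j-\beta_jf_{j-1},\qquad j=0,\dots,2N-1 .$$
It is claimed that $N$ and real coefficients can be chosen with $\beta_0=q_0$ and $\beta_j<0$ for $j\ge1$, such that all zeros of $f_*=f_{2N}$ lie in $\operatorname{Re}s<\gamma$.

Take $\lambda_0=0$. As $f_1$ and $f_0$ are coprime, pole placement gives a monic $p$ of degree $n+1$ and a $p_1$ of lower degree for which $pf_1-p_1f_0$ has its zeros in that half-plane. After a small perturbation,
$$p_1/p=\beta_1/\big(s-\lambda_1-\beta_2/(s-\lambda_2-\cdots)\big)$$
with $n+1$ nonzero coefficients $\beta_j$. The recursion then ends with $pf_1-p_1f_0$.

A positive $\beta_j$ with $j\ge1$ is removed as follows. Increase $\lambda_{j-1}$ by $\beta_j$, which turns $f_j$ into $f^\circ=f_j-\beta_jf_{j-1}$. Replace step $j$ by the two steps
$$\begin{aligned}f^\sharp&=(s+\Lambda)f^\circ+\Lambda\beta_jf_{j-1}=\Lambda f_j+O(1),\\ f^{\sharp\sharp}&=(s-\lambda_j-1)f^\sharp+\Lambda f^\circ=\Lambda f_{j+1}+O(1).\end{aligned}$$
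Both have the required sign. As $\Lambda\to\infty$, one zero of the final polynomial tends to $-\infty$ and the others tend to the previous zeros. If the number of steps is odd, append one with $\lambda_j<\gamma$ and a small $\beta_j<0$. This proves the claim.

Let $\pi_j=\beta_0\cdots\beta_j$ and $r_*=f_{2N-1}/\pi_{2N-1}$. By the recursion, the pair $(f_*,q_0f_*+r_*)$ has the Bezoutian
$$B_*(s,s')=B(s,s')+\sum_{j=0}^{2N-1}f_j(s)f_j(s')/\pi_j .$$
It is therefore coprime and satisfies (7) for $\ell\le2N$. Its functional $L_*$ satisfies (2) for $(f,g)$, so its first $2n$ moments are the prescribed ones.

Keep $\lambda_j$ and $\beta_j$ fixed. All these properties persist when the moments $m$ of $(f,g)$ vary in a small closed ball $\mathcal M$ of radius $\varrho$ around the prescribed value. The choices below are uniform on $\mathcal M$ by compactness.

*Step 2: converting the extension into coupling.* Consider the uncoupled plant with the pair $(f_*,q_0f_*+\varepsilon r_*)$. Its functional is $L_*/\varepsilon$, and its characteristic function is
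$$\chi_\varepsilon=(e^{Ts}-q)f_*-\varepsilon q_1r_* .$$
Since $\gamma>\gamma_0$, this has no zeros in $\operatorname{Re}s\ge\gamma$ for small $\varepsilon>0$.

Choose $2N$ zeros of $e^{Ts}-q$ of large scale $\omega$. As nodes, take the nearby simple zeros of $\chi_\varepsilon$, which depend continuously on $(m,\varepsilon)$. At the nodes, (8) gives
$$\frac{K_\tau(s,s')}{f_*(s)f_*(s')}=q_0\int_{U_\tau}e^{x(s-s')}dx+\varepsilon\Big(\frac{B_*(s,s')}{f_*(s)f_*(s')}+O(\tau)\Big).\tag{16}$$

Write the matrix of the last quotient at $\varepsilon=0$ as $V\mathbf AV^\intercal$. Expand it by (1), scale $s=\omega x$ and apply the Cauchy–Binet formula. For large $\omega$, the trailing minor of $\mathbf A$ of size $\ell$ is dominated by the powers $s^{-1},\dots,s^{-\ell}$. Their contribution is $(B_*)_\ell$ times the square of a real determinant. After scaling, this determinant has a nonzero limit, because $x^{-\ell},\dots,x^{2N-\ell-1}$ are independent on $2N$ distinct nonzero points. The minor thus has the sign of $(B_*)_\ell$.

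The first term in (16) is $V\mathbf CV^\intercal$ with $C_{ij}=\tau^{i+j+1}(q_0G_{ij}+o(1))$. Up to a nonzero factor, $\det\mathbf K_\tau$ is therefore
$$\sum_{k=0}^{2N}\varepsilon^{2N-k}\tau^{k^2}\Big(q_0^k\det(G_{ij})_{i,j<k}\,\det(A_{ij})_{i,j\ge k}+o(1)\Big)$$
as $(\tau,\varepsilon)\to0$. By (7), every bracket has the sign $(-1)^N$. So $\mathbf K_\tau$ is invertible on some interval $[0,\tau_1]$ for all small $\varepsilon>0$.

For $\varepsilon=0$, the differences of the nodes are imaginary, and the first term in (16) is a definite matrix on $[\tau_1,T]$. Hence $\mathbf K_\tau$ is invertible on $[0,T]$ for small $\varepsilon>0$.

Lemma 3(b) now gives a real plant of order $n$ with characteristic function $\chi_\varepsilon/\Omega$ and moments $L_*(\Omega^2s^j)/\varepsilon$. Note that $\Omega/\Omega(0)\to1$ coefficientwise as $\omega\to\infty$. Fix first $\omega$ large and then $\varepsilon$ small. The moments become $\Lambda m'$, where $\Lambda>0$ is constant and $m'$ is continuous in $m$ with $|m'-m|<\varrho/2$.

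*Step 3: removing the factor $\Lambda$.* For this plant and a large real $\lambda$, let $\psi$ solve the differential equation in (4) at $s=\Lambda\lambda$ with $\psi(T)=(q_1,1)^\intercal$. By Lemma 1(b) and its counterpart from $\tau=T$, the columns of $\Psi=(\varphi(\tau,\lambda),\psi(\tau))$ are proportional to
$$(1,\,q_0e^{-\lambda\tau})^\intercal+o(1)\qquad\text{and}\qquad(q_1e^{-\Lambda\lambda(T-\tau)},\,1)^\intercal+o(1).$$
So $\Psi$ is invertible on $[0,T]$.

The matrix $S=\Psi\operatorname{diag}(\lambda,\Lambda\lambda)\Psi^{-1}$ satisfies $\partial_\tau S=[\frac12DS+A,S]$. It follows that
$$\tilde\varphi=\frac{(s-S)\varphi}{s-\lambda}$$
solves (4) with the real off-diagonal matrix $A+\frac12[D,S]$, starting from a new pair of order $n$. The characteristic function is unchanged because $(1,-q_1)S(T)=\lambda(1,-q_1)$.

As $\lambda\to\infty$, the matrix $S(0)/\lambda$ tends to the one that fixes $(1,q_0)^\intercal$ and multiplies $(0,1)^\intercal$ by $\Lambda$. In this limit, a pair $(f,q_0f+r)$ is mapped to $(f,q_0f+\Lambda r)$, which divides its moments by $\Lambda$.

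For large $\lambda$, the final moments $m''$ thus depend continuously on $m\in\mathcal M$ and satisfy $|m''-m|<\varrho$. By Brouwer's theorem, $m''$ equals the center of $\mathcal M$ for some $m$. The corresponding plant has the prescribed pair and no eigenvalue in $\operatorname{Re}s\ge\gamma$. ∎

## VI. Example

Consider the unit string of [1], for which $T=2$, $q_0=1$ and $q_1=-1$. Let a mass $M$ and a spring $k$ at $z=0$ obey $M\ddot\xi+k\xi=\partial_zx(0,t)$. Then
$$\frac gf=\frac{Ms^2-s+k}{Ms^2+s+k},\qquad B_1=-\frac2M,\qquad B_2=-\frac{4k}{M^3}.$$
This is a ladder. By Theorem 3, every real admissible HOCF is compatible with every $M,k>0$. If the coupling is unknown, the observer form therefore contains no information on either parameter. (In [1] the traction has the opposite sign. That ODE is controllable but violates (7).)

For a tip mass alone, $n=1$ and $(f,g)=(s+1/M,\,s-1/M)$. The uncoupled plant has $\chi(0)=0$. Lemma 3 with the node $0$ and the weight $(M-\tilde M)/2$ replaces $M$ by $\tilde M$, and (11) gives
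$$\mu^\pm(z)=\frac1{z+z_0},\qquad\frac1{z_0}=\frac1M-\frac1{\tilde M}.$$
This formula is singular on $[0,1]$ when $1/\tilde M\ge1+1/M$. Theorem 3 shows that continuous real couplings exist in that case as well.

Finally, let $T=2$, $q_1=-\frac12$, $n\ge2$ and
$$\frac gf=1+\sum_{j=1}^n\frac1{s-j}.$$
Here $\iota=\nu(\iota)=n$, so every real coupling leaves at least $n$ distinct real eigenvalues. The form $\chi=(s+1)^n(e^{2s}+\frac12)$ is thus attained with complex couplings but not with real ones. Since $\gamma_0<0$, real couplings can still move all eigenvalues into the open left half-plane.

## VII. Conclusion

For nonzero reflection coefficients, complex in-domain coupling assigns every admissible HOCF exactly when the boundary ODE is controllable. Real coupling assigns every real admissible HOCF for ladders of any order. For a general controllable ODE, it is restricted by the Cauchy index but still approaches the optimal spectral abscissa.

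The exact range of real couplings for a fixed ODE that is not a ladder has not been determined. In particular, it remains open whether "some ODE" in Theorem 2(b) can be replaced by "every ODE". The case $q_1=0$ and bounds on the size of the couplings are also not treated.
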